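\documentclass[twocolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Short Proof of the Diagnosability Condition for Fuzzy Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Qiu, Xing and Fan characterized the diagnosability of {\it fuzzy discrete event systems} (FDESs) by the absence of indeterminate cycles in a family of diagnosers. This paper gives a short, self-contained proof of their theorem. In detail: (1) We prove the theorem under the usual assumption that the system generates no arbitrarily long strings of events erased by the projection. Liveness is not needed. After one elementary induction, necessity follows by repeating a single loop, and sufficiency by one application of the pigeonhole principle. (2) We show that, without the assumption, the same argument gives an exact condition in which hidden cycles are excluded as well. (3) Three small examples clarify the hypothesis and the notion of cycle that the theorem requires.
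\end{abstract}

\section{Introduction}
A {\it discrete event system} (DES) moves between discrete states as events occur. To model situations in which states and events are vague, such as the response of a patient to treatment, Lin and Ying [1] introduced {\it fuzzy discrete event systems} (FDESs). Their supervisory control was studied by Qiu [2] and by Cao and Ying [3].

Failure diagnosis asks whether each failure can be inferred, within a bounded delay, from the events that are observed. For classical DESs, Sampath {\it et al.} [4] proved that this is possible exactly when an automaton called the diagnoser has no indeterminate cycle, assuming liveness and the absence of unobservable cycles. Liu, Qiu, Xing and Fan [5] extended the criterion to FDESs whose events have degrees of observability and of failure. That extension is the main theorem of [5] and the subject of this paper. Graded notions of diagnosability were proposed later in [6, 7].

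The proofs of the criterion that we know, those in [4, 5], share one plan. For necessity, they unwind two cycles of the system until their lengths match. For sufficiency, they follow a faulty trace through the diagnoser and argue by cases that it must leave the uncertain states. Shorter arguments are known for {\it other} criteria, which replace the diagnoser by a product of two copies of the system: the twin plant [8], the verifier [9], and their assumption-free versions [10, 11]. In particular, Zhang [11, Theorem 3.1] obtains such a criterion by negating diagnosability and applying the pigeonhole principle. Viana and Basilio [12] give a further criterion on the product of the diagnoser with one labeled copy of the system. From any of these, an additional argument is needed to return to indeterminate cycles.

We borrow the pigeonhole argument of [8, 10, 11] and, as in [12], keep track of the diagnoser state. We apply the argument to {\it triples}, consisting of the state of a faulty trace, the state of a non-faulty trace with the same observation, and the state of the diagnoser. A repeated triple is already an indeterminate cycle, so neither a case analysis nor an intermediate criterion is needed. For necessity we repeat only the faulty loop, and the diagnoser itself supplies the non-faulty traces. This is related to the known fact that a cycle of uncertain states always carries a failure-free cycle (see Boussif [13]). The tools are thus standard, and our contribution is the direct proof. It relies on no result from the papers above.

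Section II fixes the notation, and Section III recalls the definition of diagnosability. Section IV describes the diagnosers and contains the proof. Section V gives the examples, and Section VI concludes.

\section{Preliminaries}
A fuzzy state is a nonzero row vector with entries in $[0,1]$. A fuzzy event is a square matrix of the same order with entries in $[0,1]$. The symbol $\odot$ stands for the max-min product.

{\it Definition 1 [2, 5]:} A {\it fuzzy finite automaton} $G=(Q,\Sigma,\delta,q_{0})$ consists of a finite set $Q$ of fuzzy states, a finite set $\Sigma$ of fuzzy events, an initial state $q_{0}\in Q$, and a partial function $\delta:Q\times\Sigma\rightarrow Q$ with $\delta(q,a)=q\odot a$ wherever it is defined.

We extend $\delta$ to strings as usual. The empty string is $\epsilon$, and $\|s\|$ is the length of $s$. The fuzzy language ${\cal L}$ generated by $G$ assigns to $s$ the largest entry of $\delta(q_{0},s)$, or $0$ if that state is undefined. We call $s$ a {\it trace} if ${\cal L}(s)>0$, that is, if $\delta(q_{0},s)$ is defined.

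{\it Remark 1:} Excluding the zero vector loses nothing. A string that passes through it has degree $0$, and [5] considers only strings of positive degree, both in defining diagnosability and in describing the diagnoser [5, Property 2].

Each event $a$ has a degree of observability $\widetilde{\Sigma}_{o}(a)\in[0,1]$ and, for each of finitely many failure types $f_{i}$, a possibility of failure $\widetilde{\Sigma}_{f_{i}}(a)\in[0,1]$. For a string $s$, $\widetilde{\Sigma}_{f_{i}}(s)$ is the maximum of $\widetilde{\Sigma}_{f_{i}}$ over the events of $s$, with $\widetilde{\Sigma}_{f_{i}}(\epsilon)=0$. Let $\Sigma_{mo}$ be the set of events at which $\widetilde{\Sigma}_{o}$ is largest, and let
$$\Sigma_{fail_{i}}=\{\sigma\in\Sigma:\widetilde{\Sigma}_{f_{i}}(\sigma)>0\}.$$

\section{Definition of Diagnosability for FDESs}
Fix a failure type $f_{i}$ and an event $\sigma\in\Sigma_{fail_{i}}$. This event sets two thresholds. First, the events of
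$$\Sigma_{d}=\Sigma_{mo}\cup\{a\in\Sigma:\widetilde{\Sigma}_{o}(a)>\widetilde{\Sigma}_{o}(\sigma)\}$$
are called {\it visible}, and the others {\it erased}. The {\it $\sigma$-projection} $P_{\sigma}$ deletes the erased events from a string. Second, a string $s$ is called {\it faulty} if $\widetilde{\Sigma}_{f_{i}}(s)\geq\widetilde{\Sigma}_{f_{i}}(\sigma)$. Thus a string is faulty exactly when one of its events is.

{\it Definition 2 [5]:} ${\cal L}$ is {\it $F_{i}$-diagnosable with respect to $\sigma$} if there is an integer $n_{i}$ with the following property: whenever $st$ is a trace, $s$ ends in a faulty event and $\|t\|\geq n_{i}$, every trace $\omega$ with $P_{\sigma}(\omega)=P_{\sigma}(st)$ is faulty. ${\cal L}$ is {\it $F_{i}$-diagnosable} if this holds for every $\sigma\in\Sigma_{fail_{i}}$.

A faulty string $s$ can be cut after a faulty event and the remainder moved into $t$. Hence ${\cal L}$ is {\it not} $F_{i}$-diagnosable with respect to $\sigma$ if and only if
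\begin{itemize}
\item[$(*)$] there are traces $st$ and $\omega$, with $t$ arbitrarily long, such that $s$ is faulty, $\omega$ is not faulty, and $P_{\sigma}(st)=P_{\sigma}(\omega)$.
\end{itemize}

The main theorem uses one assumption, relative to $\sigma$.

({\it A}): There is an integer $n_{0}$ such that no trace contains $n_{0}$ consecutive erased events.

{\it Remark 2:} This is assumption (A2) of [5] in its intended sense, which is also that of [4]. The formula given for (A2) in [5] bounds only those erased strings that are followed by a visible event. Under that literal reading the theorem is false (Example 3), and Theorem 2 gives the correct condition. The liveness assumption (A1) of [5] will not be used.

\section{Necessary and Sufficient Condition of Diagnosability}
We recall the diagnoser, identify its states, and then prove the theorem.

\subsection{Construction of the Diagnosers}
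A {\it label} is a set of symbols $F_{j}$, where $F_{j}$ stands for the failure type $f_{j}$. The empty label is written $\{N\}$ in [5]. The label $\Lambda(s)$ of a string $s$ consists of those $F_{j}$ for which $s$ has an event $a$ with $\widetilde{\Sigma}_{f_{j}}(a)\geq\widetilde{\Sigma}_{f_{j}}(\sigma)$. Thus $\Lambda(st)=\Lambda(s)\cup\Lambda(t)$, and $F_{i}\in\Lambda(s)$ exactly when $s$ is faulty.

For $q\in Q$ and $a\in\Sigma_{d}$, let ${\cal L}_{a}(q,\sigma)$ be the set of strings $va$ such that $v$ is a possibly empty string of erased events and $\delta(q,va)$ is defined.

{\it Definition 3 [5]:} The {\it diagnoser with respect to $\sigma$} is $G_{d}=(Q_{d},\Sigma_{d},\delta_{d},\chi_{0})$, where $\chi_{0}=\{(q_{0},\emptyset)\}$ and
\begin{equation}
\begin{split}
\delta_{d}(\chi,a)=\{&(\delta(q,t),\ell\cup\Lambda(t)):\\
&(q,\ell)\in\chi,\ t\in{\cal L}_{a}(q,\sigma)\}.
\end{split}
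\end{equation}
An empty value means that the transition is undefined. The finite set $Q_{d}$ consists of the states reachable from $\chi_{0}$.

A {\it cycle} of $G_{d}$ is a sequence of states $\chi_{1},\ldots,\chi_{k}\in Q_{d}$, $k\geq1$, together with events $a_{1},\ldots,a_{k}$, such that $\delta_{d}(\chi_{j},a_{j})=\chi_{j+1}$. Here the subscripts of $\chi$ and $a$ are read modulo $k$. States may repeat; Example 2 shows that this has to be allowed.

{\it Definition 4 [4, 5]:} A {\it lift} of this cycle is a sequence of pairs $(x_{j},\ell_{j})\in\chi_{j}$ and strings $s_{j}\in{\cal L}_{a_{j}}(x_{j},\sigma)$, where $1\leq j\leq mk$ for some $m\geq1$, such that
$$\delta(x_{j},s_{j})=x_{j+1},\qquad x_{mk+1}=x_{1}.$$
The cycle is {\it $F_{i}$-indeterminate} if it has a lift in which every label contains $F_{i}$, and a lift in which no label does.

This is [5, Definition 9], with $x_{j}^{h}$ renamed $x_{(h-1)k+j}$. Each state of such a cycle is automatically {\it $F_{i}$-uncertain}, meaning that it contains a pair with $F_{i}$ and a pair without $F_{i}$.

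\subsection{A Property of the Diagnosers}
We need only the usual invariant of the subset construction [14]. For $u\in\Sigma_{d}^{*}$, let $T(u)$ be the set of traces that have projection $u$ and do not end in an erased event.

{\it Property 1:} For every $u\in\Sigma_{d}^{*}$,
$$\delta_{d}(\chi_{0},u)=\{(\delta(q_{0},s),\Lambda(s)):s\in T(u)\}.$$

\begin{IEEEproof}
The claim holds for $u=\epsilon$, since $T(\epsilon)=\{\epsilon\}$. The members of $T(ua)$ are exactly the strings $st$ with $s\in T(u)$ and $t\in{\cal L}_{a}(\delta(q_{0},s),\sigma)$. Since $\Lambda(st)=\Lambda(s)\cup\Lambda(t)$, Eq. (1) carries the claim from $u$ to $ua$.
\end{IEEEproof}

\subsection{The Necessary and Sufficient Condition}
The following statement comprises Theorems 1 and 2 of [5].

{\it Theorem 1:} Let ${\cal L}$ be generated by a fuzzy finite automaton $G$, and suppose that (A) holds for $\sigma\in\Sigma_{fail_{i}}$. Then ${\cal L}$ is $F_{i}$-diagnosable with respect to $\sigma$ if and only if the diagnoser with respect to $\sigma$ has no $F_{i}$-indeterminate cycle. Consequently, if (A) holds for every $\sigma\in\Sigma_{fail_{i}}$, then ${\cal L}$ is $F_{i}$-diagnosable if and only if none of these diagnosers has such a cycle.

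\begin{IEEEproof}
We show that $G_{d}$ has an $F_{i}$-indeterminate cycle exactly when $(*)$ holds.

{\it Necessity:} Take an $F_{i}$-indeterminate cycle and a lift whose labels contain $F_{i}$. The nonempty string $w=s_{1}\cdots s_{mk}$ satisfies
$$\delta(x_{1},w)=x_{1},\qquad\delta_{d}(\chi_{1},P_{\sigma}(w))=\chi_{1}.$$
Since $\chi_{1}$ is reachable and contains $(x_{1},\ell_{1})$, Property 1 gives a faulty trace $s$ with $\delta(q_{0},s)=x_{1}$ and $\delta_{d}(\chi_{0},P_{\sigma}(s))=\chi_{1}$. For every $r$, therefore, $sw^{r}$ is a trace whose projection leads $G_{d}$ to $\chi_{1}$. This state contains a pair without $F_{i}$, so by Property 1 some non-faulty trace has the same projection as $sw^{r}$. Thus $(*)$ holds.

{\it Sufficiency:} Assume $(*)$, and put $K=|Q|^{2}|Q_{d}|$. By (A), we can choose $st$ and $\omega$ in $(*)$ so that $t$ has more than $K$ visible events. Let $p_{j}$ and $\omega_{j}$ be the prefixes of $st$ and $\omega$ that end at the $j$th visible event. They have the same projection $u_{j}$. Put
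$$x_{j}=\delta(q_{0},p_{j}),\qquad y_{j}=\delta(q_{0},\omega_{j}),$$
and $\chi_{j}=\delta_{d}(\chi_{0},u_{j})$. By Property 1,
\begin{equation}
(x_{j},\Lambda(p_{j}))\in\chi_{j},\qquad(y_{j},\Lambda(\omega_{j}))\in\chi_{j}.
\end{equation}
More than $K$ of the prefixes $p_{j}$ extend $s$. So two of them, with indices $b<c$, satisfy
$$(x_{b},y_{b},\chi_{b})=(x_{c},y_{c},\chi_{c}).$$
Then $\chi_{b},\ldots,\chi_{c-1}$ is a cycle of $G_{d}$. For $b\leq j<c$, the pairs in (2) form two lifts of it, the connecting strings being those that extend $p_{j}$ to $p_{j+1}$ and $\omega_{j}$ to $\omega_{j+1}$. Every label of the first lift contains $F_{i}$, because $s$ is faulty. No label of the second does, because $\omega$ is not faulty. So the cycle is $F_{i}$-indeterminate.
\end{IEEEproof}

{\it Remark 3:} Definition 4 restricts the labels of the second lift, but it does not say that the connecting strings are non-faulty. The necessity proof in [5] needs them to be so. The proof above never uses those strings.

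The main theorem is now proved. We add that (A) served only to supply visible events, and that it can be dropped if one more kind of cycle is excluded. The notion is adapted from the hidden cycles of Basilio {\it et al.} [15].

{\it Definition 5:} An {\it $F_{i}$-hidden cycle} consists of a faulty trace $s$ and a nonempty string $w$ of erased events such that $\delta(q_{0},sw)=\delta(q_{0},s)$ and $\delta_{d}(\chi_{0},P_{\sigma}(s))$ contains a pair without $F_{i}$.

{\it Theorem 2:} Let ${\cal L}$ be generated by any fuzzy finite automaton, and let $\sigma\in\Sigma_{fail_{i}}$. Then ${\cal L}$ is $F_{i}$-diagnosable with respect to $\sigma$ if and only if there is neither an $F_{i}$-indeterminate cycle nor an $F_{i}$-hidden cycle with respect to $\sigma$.

\begin{IEEEproof}
{\it Necessity:} An indeterminate cycle gives $(*)$ as before, since that argument did not use (A). For a hidden cycle, Property 1 gives a non-faulty trace with projection $P_{\sigma}(s)$. This is also the projection of every trace $sw^{r}$, so $(*)$ holds.

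{\it Sufficiency:} Choose $st$ and $\omega$ in $(*)$ with $\|t\|\geq(K+1)|Q|$. If $t$ has more than $K$ visible events, the preceding proof gives an indeterminate cycle. Otherwise $t$ contains $|Q|$ consecutive erased events, and a state of $G$ repeats along them. So $st$ has a prefix $s'w$ in which $s'$ extends $s$, $w$ is a nonempty erased string, and $\delta(q_{0},s'w)=\delta(q_{0},s')$. Some prefix of $\omega$ lies in $T(P_{\sigma}(s'))$, and it is not faulty. By Property 1, $s'$ and $w$ form a hidden cycle.
\end{IEEEproof}

\section{Examples of Diagnosability for FDESs}
In the examples below, the states are distinct unit vectors, and each event is the $0$-$1$ matrix of its listed transitions. There is one failure type. The events $\alpha$ and $\beta$ have observability $1$ and failure possibility $0$. The events $\tau$ and $\tau_{j}$ have observability $0$ and failure possibility $1$. All $\sigma\in\Sigma_{fail_{1}}$ then give the same diagnoser. We write $qN$ for $(q,\emptyset)$ and $qF_{1}$ for $(q,\{F_{1}\})$.

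{\it Example 1.} A cycle of uncertain states need not be indeterminate. Take
$$q_{0}\xrightarrow{\alpha}q_{0},\qquad q_{0}\xrightarrow{\tau}q_{1}\xrightarrow{\alpha}q_{2}\xrightarrow{\beta}q_{2}.$$
The only uncertain state of $G_{d}$ is $\{q_{0}N,q_{2}F_{1}\}$, and its only loop is labeled $\alpha$. Since ${\cal L}_{\alpha}(q_{2},\tau)$ is empty, no lift of this loop carries $F_{1}$. By Theorem 1, ${\cal L}$ is $F_{1}$-diagnosable.

This is Case (ii) of the sufficiency proof in [5], which is there claimed to be impossible. That step therefore needs repair. The proof of Theorem 1 does not have to consider the case at all.

{\it Example 2.} Cycles must be allowed to repeat states. Give $q_{0}$ loops labeled $\alpha$ and $\beta$, let $\tau_{j}$ lead from $q_{0}$ to $q_{j}$ for $j=1,2,3$, and add
$$q_{1}\xrightarrow{\alpha}q_{2}\xrightarrow{\alpha}q_{3}\xrightarrow{\beta}q_{1}.$$
This system is live and satisfies (A). It is not $F_{1}$-diagnosable, since $\tau_{1}(\alpha\alpha\beta)^{r}$ and $(\alpha\alpha\beta)^{r}$ have the same projection.

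From every state of $G_{d}$, the event $\alpha$ leads to $X=\{q_{0}N,q_{2}F_{1},q_{3}F_{1}\}$ and $\beta$ leads to $Y=\{q_{0}N,q_{1}F_{1}\}$. So the cycles with distinct states spell $\alpha$, $\beta$, $\alpha\beta$ or $\beta\alpha$. None of them is indeterminate, because a lift carrying $F_{1}$ must spell a power of a cyclic shift of $\alpha\alpha\beta$. The cycle $Y,X,X$ with events $\alpha,\alpha,\beta$ is indeterminate, in agreement with Theorem 1.

{\it Example 3.} It is not enough to bound the lengths of the strings in the sets ${\cal L}_{a}(q,\sigma)$. Take
$$q_{0}\xrightarrow{\alpha}q_{0},\qquad q_{0}\xrightarrow{\tau}q_{1}\xrightarrow{\tau}q_{1}.$$
The system is live, ${\cal L}_{\alpha}(q_{0},\tau)=\{\alpha\}$, and ${\cal L}_{\alpha}(q_{1},\tau)$ is empty. The diagnoser has the single state $\{q_{0}N\}$, and hence no indeterminate cycle. Yet $\alpha\tau^{r}$ and $\alpha$ have the same projection for all $r$, so ${\cal L}$ is not $F_{1}$-diagnosable. Here (A) fails, and Theorem 2 applies with the hidden cycle $s=\alpha\tau$, $w=\tau$.

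\section{Concluding Remarks}
We have proved the diagnosability condition of [5] under assumption (A) alone, and have given the exact condition when (A) is dropped. One induction replaces the five preliminary properties of [5], one loop replaces the two synchronized traces, and one repeated triple replaces the case analysis.

The degrees of observability and failure enter only through the division of events into visible or erased, and faulty or not. The argument therefore applies equally to classical DESs, with the diagnoser of Definition 3. It may be worth examining whether the graded notions of [6, 7] can be treated as briefly.

\end{document}
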